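# Random State Aggregation in Markov Decision Processes Acts as Restarts and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoding matrix compresses a Markov decision process (MDP) into small abstract chains, one for each policy. When the matrix has too few rows to give a homomorphic mapping, the abstract optimal policy may differ from the true one. We identify this policy when the matrix is random and keeps a fixed fraction α of the dimensions. As the number of states grows, every bounded, nondegenerate solution of the abstract optimality equation behaves like the solution of an ordinary MDP with two modifications: the process restarts with probability 1−ω at each step, and each state carries a fixed Gaussian bonus of variance σ². The pair (ω, σ) satisfies two scalar equations and determines both the predicted and the true return. No contraction property is needed. For MDPs with bounded concentrability and separated actions, the result holds for every α when the discount factor is below 2√2−2, and for discount factors up to 0.91 when α = 1/2. For homogeneous dynamics we also prove that solutions exist and that the description covers all of them.

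## 1. Introduction

State aggregation replaces a large MDP by a smaller model in which planning is cheap. It is useful only if the policy chosen in the small model performs well in the large one. Classical MDP homomorphisms ensure this by merging states that behave alike [2].

Zhao, Li, Feng, Hou and Feng [1] proposed a more flexible construction. Each abstract state is a distribution over ground states, these distributions are the rows of an encoding matrix $P_\nu$, and a policy $\pi$ is evaluated with the abstract transition matrix $P_\nu P^\pi P_\nu^\dagger$. Values are preserved if the row space of $P_\nu$ contains every transition vector. This can require as many abstract states as ground states, so their experiments also use 20%, 50% and 80% of the required number. We ask which policy such an undersized model selects when its encoding matrix is drawn at random. This is the baseline that a learned encoder has to beat.

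Earlier work on the question falls into two groups. The first treats a given subspace. Projected Bellman operators need not be contractions and may have no fixed point [3], and stability depends on how the subspace is aligned with the dynamics [4]. Thrun and Schwartz [5] explained overestimation by *assuming* that approximation adds independent noise to values.

The second group treats random subspaces. Ghavamzadeh et al. [6] give error bounds for policy evaluation and policy iteration after a random projection. Exact limits are known for linear problems. LeJeune et al. [7] show that sketching a positive semidefinite system is equivalent to ridge regularization. Brellmann et al. [8] obtain the limiting error of regularized temporal-difference evaluation with random features, for one policy and under a positive definiteness assumption. Shah [9] bounds the pseudospectrum of random compressions of general matrices.

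These exact limits do not apply to control. There the policy is selected after the encoder is drawn, from exponentially many candidates, and the equation is nonlinear. To our knowledge, no exact description of the selected policy was known.

In this work we give one. Theorem 1 shows that, with high probability, all bounded, nondegenerate solutions look like solutions of a restart MDP with Gaussian bonuses. A noise model of the kind postulated in [5] thus becomes a theorem, with a specified variance and a shortened horizon. Theorem 2 gives the equations for the two parameters and the resulting returns. Theorem 3 proves existence.

The proof compares the volume of approximate solutions near a solution with the expected volume of all approximate solutions. It is related to Kac–Rice counts of equilibria [10] and to their extension to approximate critical points [11]. The subtraction of a trace term follows the idea behind vector approximate message passing [12]. The moment identity in Lemma 2 is the one behind the spectral radius formula of Haagerup and Larsen [13].

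Section 2 defines the model. Section 3 proves the Gaussian equivalence. Section 4 treats performance and existence, Section 5 works out an example, and Section 6 discusses limitations.

We write $\bar\alpha=1-\alpha$ and $\bar\omega=1-\omega$. For $n$ states, let $N=n-1$, let $H=\mathbf 1^\perp$, and let $Q$ be the orthogonal projector onto $H$. The Euclidean and operator norms are denoted by $\|\cdot\|$. For vectors and operators on $H$ we use the normalized quantities
$$|x|=\|x\|/\sqrt N,\qquad |B|_2=\|B\|_F/\sqrt N,\qquad \operatorname{tr}B=\operatorname{Tr}B/N .$$
Throughout, $g$ is a standard Gaussian vector in $H$, independent of the encoder.

## 2. Technical Preliminaries

### 2.1 MDPs and Random Encoding Matrices

Consider a sequence of MDPs with $n\to\infty$ states and a fixed discount factor $\gamma\in(0,1)$. Let $P_{s,a}$ be the transition vectors, $r(s,a)$ the rewards, and $\xi=\mathbf 1/n$ the initial distribution. A stationary policy has transition matrix $P^\pi$, reward vector $R^\pi$ and return $J_{\mathcal S}(\pi)=\xi^\top(I-\gamma P^\pi)^{-1}R^\pi$. The Bellman operator is
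$$(Tv)(s)=\max_a\{r(s,a)+\gamma\langle P_{s,a},v\rangle\}.$$

**Definition 1 (Random Encoding Matrix).** The rows of $P_\nu$ are $\xi$ and $\xi+t g_1,\dots,\xi+t g_k$. Here the $g_i$ are independent standard Gaussian vectors in $H$, and $t>0$ is small enough to make all entries positive. We put $\alpha=k/N$ and assume $\alpha\to\alpha_0\in(0,1)$.

The row space is $\mathbb R\mathbf 1\oplus E$, where $E$ is a uniformly random $k$-dimensional subspace of $H$. Let $\Pi$ be the orthogonal projector of $H$ onto $E$.

We make four assumptions, with a constant $C_0$ independent of $n$.

- **(A1)** Each state has at most $C_0$ actions, and all rewards lie in $[-C_0,C_0]$.
- **(A2)** $\xi^\top(I-\gamma P^\pi)^{-1}\le C_0\,\xi^\top$ entrywise, for every stationary policy.
- **(A3)** $\|P_{s,a}-P_{s,a'}\|\ge 1/C_0$ whenever $a\ne a'$.
- **(A4)** $\gamma\rho(\alpha_0)<1$, where
$$\rho(\alpha)=\max_{0\le\theta\le1}\Big\{\alpha(1-\theta)+\bar\alpha\theta+\sqrt{\alpha\bar\alpha}\,(1+2\theta)\sqrt{\tfrac{1-\theta}{1+\theta}}\Big\}. \tag{1}$$

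Assumption (A2) is a concentrability bound. It holds for local moves on a lattice of fixed dimension, because only polynomially many states can reach a given state in $j$ steps. Actions with identical transition vectors can be merged before imposing (A3).

For $\alpha=0.2,\ 0.5,\ 0.8$, assumption (A4) allows $\gamma\le 0.97,\ 0.91,\ 0.83$, respectively. It holds for every $\alpha$ if $\gamma<2\sqrt2-2$. To see this, write the first two terms in (1) as $\frac12+(\alpha-\frac12)(1-2\theta)$. The Cauchy–Schwarz inequality then bounds the whole expression by $\frac12+\frac12\sqrt{2/(1+\theta)}$.

Following [1], the abstract value of $\pi$ solves
$$V_U=P_\nu R^\pi+\gamma P_\nu P^\pi P_\nu^\dagger V_U .$$
The abstract action values are $r(s,a)+\gamma\langle P_{s,a},\tilde V\rangle$, where $\tilde V=P_\nu^\dagger V_U$. Policy iteration stops when $\pi$ is greedy for these values. At that point
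$$\tilde V=P_\nu^\dagger P_\nu\,T\tilde V .$$
We call this the *abstract optimality equation*. Put $F(x)=QTx$ and $x=Q\tilde V$. Since $T(v+c\mathbf 1)=Tv+\gamma c\mathbf 1$, the equation reduces to
$$x=\Pi F(x),\qquad x\in H. \tag{2}$$
The greedy policies depend only on $x$, and the return predicted by the abstract model is
$$J_U(x)=\xi^\top\tilde V=\xi^\top Tx/(1-\gamma).$$

**Definition 2 (Approximate Solutions and Their Parameters).** Put $e(x)=\Pi F(x)-x$ and $y(x)=F(x)-x$. A vector $x\in H$ is an *$\varepsilon$-solution* if $|e(x)|\le\varepsilon$. Let $\Omega_M$ be the set of $x$ for which $|x|$ and $|y(x)|$ both lie in $[1/M,M]$. The *parameters* of $x\in\Omega_M$ are the unique $\omega\in(0,1)$ and $\sigma>0$ with
$$\bar\omega\,|x|=\sigma\sqrt{\bar\alpha},\qquad \omega\,|y(x)|=\sigma\sqrt{\alpha}. \tag{3}$$

Constants $c,C>0$ depend only on $C_0,\gamma,\alpha_0$ and $M$. They are uniform when $\gamma$ ranges over a compact set on which the assumptions hold. On $\Omega_M$ we have $\omega\in[c,1-c]$ and $\sigma\in[c,C]$, and both parameters are $C$-Lipschitz in $|\cdot|$. "With high probability" means with probability at least $1-e^{-c'n}$ for large $n$, where $c'>0$ may depend on all fixed parameters.

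### 2.2 The Restart MDP

**Definition 3 (Restart MDP).** For $\omega\in[0,1]$ and $z\in H$, let $\mathcal M(\omega,z)$ be the MDP with transition vectors $\omega P_{s,a}+\bar\omega\xi$, rewards $r(s,a)+\gamma\langle P_{s,a},z\rangle$, and discount factor $\gamma$. Its optimal value function is $W_{\omega,z}$, and $\pi_{\omega,z}$ denotes an optimal policy.

The vector $z$ is a bonus attached to successor states. It is drawn once and is known to the planner. Define the following maps on $H$:
$$A^\pi=\gamma QP^\pi,\qquad L^\pi_\omega=\bar\omega(I-\omega A^\pi)^{-1},\qquad G_\omega(x)=x-\omega F(x).$$

**Lemma 1.** *The map $G_\omega$ is a bijection of $H$. Its inverse is $x_\omega(z)=\omega QW_{\omega,z}+z$. Moreover:*

1. *The optimal policies of $\mathcal M(\omega,z)$ are the greedy policies of $x_\omega(z)$. Also $F(x_\omega(z))=QW_{\omega,z}$ and $J_U(x_\omega(z))=\xi^\top W_{\omega,z}$.*
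2. *The maps $F$, $G_\omega$ and $x_\omega$ are $C$-Lipschitz, and $|x_\omega(z)-x_{\omega'}(z)|\le C|\omega-\omega'|(1+|z|)$.*
3. *For almost every $z$, the derivative of $\bar\omega x_\omega$ is $L_\omega^{\pi}$ with $\pi=\pi_{\omega,z}$.*

*Proof.* The Bellman equation of $\mathcal M(\omega,z)$ is
$$W=T(\omega QW+z)+\gamma(\xi^\top W)\mathbf 1 .$$
This gives part 1 and the identity $G_\omega(\omega QW+z)=z$.

By (A2), the nonnegative matrices $P^\pi$ and $(I-\gamma\omega P^\pi)^{-1}$ have bounded row and column sums. Hence they have bounded operator norms. Since $QP^\pi Q=QP^\pi$, we have $(I-\omega A^\pi)^{-1}=Q(I-\gamma\omega P^\pi)^{-1}$ on $H$.

For any $x,x'$, a statewise mixture $\pi$ of their greedy policies satisfies $F(x)-F(x')=A^\pi(x-x')$. This proves injectivity and the Lipschitz bounds in $x$ and $z$. The bound in $\omega$ follows from
$$G_\omega(x_{\omega'}(z))=z+(\omega'-\omega)F(x_{\omega'}(z)).$$
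Finally, $G_\omega$ is piecewise affine with derivative $I-\omega A^\pi$. By (A3), ties between actions occur only on a null set. ∎

### 2.3 Concentration and Moment Estimates

We use two standard Gaussian facts [14]. If $f$ is real-valued and $\ell$-Lipschitz, then
$$\Pr\big[\,|f(g)-\mathbb Ef(g)|\ge t\,\big]\le2e^{-t^2/2\ell^2},\qquad \operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2 .$$
We also need the moments of a random projector.

**Lemma 2.** *Let $J$ be a deterministic operator on $H$ with $\|J\|\le C$ and $\operatorname{tr}J=0$. Put*
$$Z=\frac{(\Pi-\alpha I)J}{\alpha\bar\alpha},\qquad \Lambda=\frac{|J|_2^2}{\alpha\bar\alpha}.$$
*For fixed $j\ge1$ and $\delta>0$, with probability at least $1-e^{-c'n^2}$ for large $n$,*
$$|\operatorname{tr}Z^j|\le\delta,\qquad |Z^j|_2^2\le\Lambda^j+\delta .$$
*The estimate is uniform in $J$.*

*Proof.* A Haar orthogonal conjugate of a bounded matrix is asymptotically free from bounded deterministic matrices [15]. In particular, alternating products of trace-zero factors from the two families have expected normalized trace $o(1)$. This is uniform in $J$, by passing to subsequences.

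It follows that $\mathbb E\operatorname{tr}Z^j=o(1)$. In $\operatorname{tr}((Z^j)^\top Z^j)$, repeatedly split the middle factor into its trace and its trace-zero part. This gives $\mathbb E|Z^j|_2^2=\Lambda^j+o(1)$.

Both traces are $O_j(N^{-1/2})$-Lipschitz functions of the rotation in Frobenius norm. A 1-Lipschitz function on $SO(N)$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$ [16, Theorem 5.17]. The claim follows. ∎

## 3. Gaussian Equivalence for Abstract Optimal Policies

We first control the linearization of (2) for all deterministic policies at once. We then estimate the probability that a given vector is an approximate solution. The two estimates match to exponential order, and comparing them gives the main theorem. Both involve the function
$$D(t)=\alpha\log\frac{\alpha}{t}+\bar\alpha\log\frac{\bar\alpha}{1-t},\qquad 0<t<1 .$$

### 3.1 An Approximate Inverse for Every Policy

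**Lemma 3.** *There is $c>0$ such that the following holds for large $n$. If $\omega\in[0,1]$ and a possibly random policy $\pi$ satisfy $|\mathbb E\operatorname{tr}L^\pi_\omega-\bar\alpha|\le c$, then $\omega\in[c,1-c]$ and*
$$\mathbb E\,|L^\pi_\omega-\bar\alpha I|_2^2\le(1-c)\,\alpha\bar\alpha .$$

*Proof.* Put $b=\gamma\omega/(1-\gamma\omega)$. The matrix $(I-\gamma\omega P^\pi)^{-1}-I$ is nonnegative and has row sums $b$. Its expected trace is therefore $n\theta b$ for some $\theta\in[0,1]$, and its squared Frobenius norm is at most $nb^2$. Passing to $H$ changes the trace by $O(1)$ and does not increase the Frobenius norm.

By compactness, it suffices to treat the limiting case
$$\bar\omega(1+\theta b)=\bar\alpha . \tag{4}$$
This equation forces $\alpha\le\omega<1$. It also bounds the quantity of interest by $\bar\omega^2(1-\theta^2)b^2$. Put
$$q=\theta+1/b,\qquad q_0=\sqrt{\bar\alpha(1-\theta^2)/\alpha}.$$
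The bound then equals $\alpha\bar\alpha\,q_0^2/q^2$, so we must show that $q>q_0$.

Equation (4) gives $\omega=\alpha+\bar\alpha\theta/q$. Also $1/(\gamma\omega)=1-\theta+q$. Hence
$$1/\gamma=h(q):=(1-\theta+q)(\alpha+\bar\alpha\theta/q).$$
The function $h$ is convex, and its limit as $q\downarrow\theta$ is at most 1. Its value at $q_0$ is the expression maximized in (1). So $\theta<q\le q_0$ would give $1/\gamma\le\max\{1,\rho(\alpha)\}$, contrary to (A4). ∎

This is the only place where (A4) is used.

**Lemma 4 (Approximate Inverse).** *For every $\kappa>0$ there is $C_\kappa\ge1$ such that the following holds with high probability. For every deterministic policy $\pi$ there is an operator $B$ on $H$ with $\|B\|\le C_\kappa$,*
$$|(I-\Pi A^\pi)B-I|_2\le\kappa,$$
*and*
$$\det\big((I-\omega A^\pi)B\big)\ge e^{-N(D(\omega)+\kappa)}\quad\text{for all }\omega\in(0,1).$$

*Proof.* Fix $\pi$ and write $A=A^\pi$. The spectral radius of $A$ is at most $\gamma$, so we may define
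$$\Psi(\omega)=N^{-1}\log\det(I-\omega A)+D(\omega).$$
This function tends to infinity at both endpoints, and
$$\Psi'(\omega)=\frac{\bar\alpha-\operatorname{tr}L_\omega^\pi}{\omega\bar\omega}.$$
Let $\omega_*$ minimize $\Psi$, and put $L=L^\pi_{\omega_*}$ and $J=L-\bar\alpha I$. Then $\operatorname{tr}J=0$. Lemma 3 gives $\omega_*\in[c,1-c]$ and $\Lambda\le1-c$, in the notation of Lemma 2.

Direct calculation gives
$$(I-\Pi A)(I-\omega_*A)^{-1}=\frac{\Pi(I-L)}{\omega_*}+\frac{(I-\Pi)L}{\bar\omega_*}=U(I-Z), \tag{5}$$
where
$$U=\frac{\alpha}{\omega_*}\Pi+\frac{\bar\alpha}{\bar\omega_*}(I-\Pi),\qquad \det U=e^{ND(\omega_*)} .$$
For an integer $m$, define
$$B=(I-\omega_*A)^{-1}\exp\Big(\sum_{j\le m}Z^j/j\Big)U^{-1}.$$
Its norm is bounded in terms of $m$. By (5), $(I-\Pi A)B=U\mathcal E_m(Z)U^{-1}$, where
$$\mathcal E_m(\zeta)=(1-\zeta)\exp\Big(\sum_{j\le m}\zeta^j/j\Big)$$
is the Weierstrass primary factor. We have $\mathcal E_m'(\zeta)=-\zeta^m\exp(\sum_{j\le m}\zeta^j/j)$ and $\mathcal E_m(1)=0$. Therefore
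$$\mathcal E_m(\zeta)=1-\sum_{j>m}b_j\zeta^j,\qquad b_j\ge0,\qquad \sum_j b_j=1 .$$

The series is entire and $\|Z\|\le C$, so a fixed number of terms approximates it to any prescribed accuracy. Lemma 2 then gives $|\mathcal E_m(Z)-I|_2\le2(1-c)^{m/2}$. For large $m$, this proves the first estimate.

Lemma 2 also gives
$$N^{-1}\log\det B=-\Psi(\omega_*)+\sum_{j\le m}\operatorname{tr}Z^j/j\ \ge\ -\Psi(\omega_*)-\kappa .$$
The determinant bound follows from $\Psi(\omega)\ge\Psi(\omega_*)$. Each policy fails with probability at most $e^{-c'n^2}$, and there are at most $C_0^n$ policies. ∎

### 3.2 Probability of an Approximate Solution

**Lemma 5.** *Let $x\in\Omega_{2M}$ be deterministic, with parameters $(\omega,\sigma)$. For fixed $0<\eta\le c$ and large $n$,*
$$\Pr\big[\,|e(x)|\le\eta\,\big]\le(\eta/\sigma)^N\,e^{N(-D(\omega)+C\eta)} .$$

*Proof.* Write $v=F(x)$, $y=y(x)$ and $e=e(x)$. The ratio $t=|\Pi v|^2/|v|^2$ has the $\mathrm{Beta}(k/2,(N-k)/2)$ distribution. Away from the endpoints, Stirling's formula bounds its density by $N^{C}e^{-ND(t)/2}$. Given $t$, the vector $\Pi v$ is uniform on an $(N-2)$-dimensional sphere of normalized radius $\sqrt{t(1-t)}\,|v|$.

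On the event in question, $\Pi v=x+e$ and $(I-\Pi)v=y-e$. Thus $t=t_0+O(\eta)$ and the radius is $R+O(\eta)$, where
$$t_0=\frac{|x|^2}{|x|^2+|y|^2},\qquad R^2=\frac{|x|^2|y|^2}{|x|^2+|y|^2}.$$
A ball of radius $\eta$ contains at most a fraction $(\eta/R')^{N-2}$ of such a sphere of radius $R'>\eta$. The probability is therefore at most $e^{C\eta N}\big(\eta/(Re^{D(t_0)/2})\big)^N$. Finally, (3) gives
$$R^2e^{D(t_0)}=(\bar\alpha|x|^2)^{\bar\alpha}(\alpha|y|^2)^{\alpha}=\sigma^2e^{2D(\omega)} .\qquad∎$$

Call a state *$\lambda$-tied at $x$* if its two largest values of $r(s,a)+\gamma\langle P_{s,a},x\rangle$ differ by at most $\lambda$.

**Lemma 6 (Few Ties).** *For every $\mu\in(0,1)$ there is $\lambda>0$ such that, with high probability, every $\lambda$-solution in $\Omega_M$ has fewer than $\mu n$ states that are $\lambda$-tied. The same bound holds with high probability at $x_\omega(\sigma g)$, uniformly over $\omega\in[0,1]$ and $\sigma\in[c,C]$.*

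*Proof.* Choose a constant $C_1\ge M$ such that $|x_\omega(\sigma g)|\le C_1$ with high probability. Let $\mathcal T$ consist of the vectors with $|x|\le C_1$ and at least $\mu n$ tied states. Let $\mathcal T^+$ be its $\lambda$-neighborhood in $|\cdot|$.

There are at most $C^n$ choices of tied states and pairs of tied actions. For one choice, let $\Xi$ have the corresponding rows $P_{s,a}-P_{s,a'}$, which lie in $H$. Then $\|\Xi\|\le C$ by (A2), and $\|\Xi\|_F^2\ge c\mu n$ by (A3). Hence at least $c\mu n$ singular values of $\Xi$ exceed $c\sqrt\mu$.

On the corresponding piece of $\mathcal T^+$, the vector $\Xi x$ lies in a Euclidean ball of radius $C\lambda\sqrt N$. So the projection of $x$ onto these singular directions lies in a ball of radius $C\lambda\sqrt{N/\mu}$. A ball of radius $\sqrt N$ in any dimension at most $N$ has volume at most $C^N$. For small $\lambda$, it follows that
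$$\operatorname{vol}\mathcal T^+\le C^N(C\lambda/\sqrt\mu)^{c\mu N}. \tag{6}$$

Suppose that $\mathcal T\cap\Omega_M$ contains a $\lambda$-solution. The ball of normalized radius $\lambda$ around it has volume at least $\lambda^N$, and it consists of $C\lambda$-solutions in $\mathcal T^+\cap\Omega_{2M}$. By Lemma 5, the expected volume of all such solutions is at most $(C\lambda)^N\operatorname{vol}\mathcal T^+$. Markov's inequality and (6) bound the probability by $e^{-N}$ when $\lambda$ is small.

Since $G_\omega$ is Lipschitz, $x_\omega(\sigma g)$ has density at most $C^N$. Thus (6) also proves the second claim. ∎

### 3.3 The Equivalence Theorem

**Theorem 1 (Gaussian Equivalence Theorem).** *Assume (A1)–(A4), and fix $M\ge1$ and $\delta>0$. There is $\varepsilon>0$ with the following property. For any deterministic 1-Lipschitz function $f:H\to\mathbb R$, with high probability every $\varepsilon$-solution $x\in\Omega_M$ satisfies*
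$$\big|f(x)-\mathbb E_g f(x_\omega(\sigma g))\big|\le\delta\sqrt N, \tag{7}$$
*where $(\omega,\sigma)$ are the parameters of $x$.*

*Proof.* We choose constants in the following order.

1. Take $\kappa$ much smaller than $\min\{\delta^2,1\}$, and take $C_\kappa$ from Lemma 4.
2. Take $\mu$ much smaller than $\kappa^2/C_\kappa^2$, and take $\lambda$ from Lemma 6.
3. Take $\eta$ much smaller than $\kappa\min\{\lambda,1\}/C_\kappa^2$, and put $\varepsilon=\min\{\lambda,\kappa\eta\}$.

The constants $c,C$ below do not depend on these choices. Fix a finite $\kappa$-net of the parameter range, and work on the events of Lemmas 4 and 6.

Suppose an $\varepsilon$-solution $x\in\Omega_M$ violates (7). Let $(\omega_0,\sigma_0)$ be a net point within $\kappa$ of its parameters. Let $\pi$ be a deterministic greedy policy for $x$, put $A=A^\pi$, and take $B$ from Lemma 4.

*Step 1: the solution is surrounded by approximate solutions.* Draw $u$ uniformly from $\{u\in H:|u|\le\eta\}$ and set $h=Bu$. By isotropy and Lemma 4,
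$$\mathbb E\,|(I-\Pi A)h-u|^2\le\kappa^2\eta^2 .$$

At a state $s$, the linearization error $T(x+h)-Tx-\gamma P^\pi h$ equals
$$\max_a\big(\gamma\langle P_{s,a}-P_{s,\pi(s)},h\rangle-\operatorname{gap}_{s,a}\big)_+ ,$$
where $\operatorname{gap}_{s,a}$ is the shortfall of action $a$ at $x$. Each inner product has second moment at most $CC_\kappa^2\eta^2$ and fourth moment at most $CC_\kappa^4\eta^4$. At tied states we use the second moment. At the other states we use $(t-\lambda)_+^2\le t^4/\lambda^2$. This gives
$$\mathbb E\,|F(x+h)-F(x)-Ah|^2\le C\eta^2\big(C_\kappa^2\mu+C_\kappa^4\eta^2/\lambda^2\big)\le\kappa^2\eta^2 .$$
By Markov's inequality, for at least half of all $u$,
$$|(I-\Pi A)h-u|\le2\kappa\eta,\qquad |F(x+h)-F(x)-Ah|\le2\kappa\eta . \tag{8}$$

For such $u$, define
$$z=G_{\omega_0}(x)+(I-\omega_0A)h,\qquad x'=x_{\omega_0}(z).$$
By (8) and Lemma 1, $|x'-x-h|\le C\kappa\eta$. Consequently $|x'-x|\le C\kappa$ and
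$$|e(x')|\le(1+C\kappa)\eta . \tag{9}$$
The map $u\mapsto z$ is affine. By Lemma 4 and Stirling's formula, the vectors $z$ obtained in this way have total volume at least
$$\big(\eta\sqrt{2\pi e}\big)^N e^{-N(D(\omega_0)+2\kappa)} . \tag{10}$$

*Step 2: these vectors lie in a small deterministic set.* Let $\mathcal Z$ consist of all $z\in H$ satisfying the following conditions.

- $|z|\le\sigma_0+C\kappa$.
- The vector $x_{\omega_0}(z)$ lies in $\Omega_{2M}$, and its parameters are within $C\kappa$ of $(\omega_0,\sigma_0)$.
- $|f(x_{\omega_0}(z))-\mathbb E_gf(x_{\omega_0}(\sigma_0g))|\ge\delta\sqrt N/2$.

Every $z$ from Step 1 belongs to $\mathcal Z$. For the first condition, note that $x+e(x)\in E$ and $y(x)-e(x)\in E^\perp$. Hence $\langle x,y(x)\rangle=O(\varepsilon)N$. Since $G_\omega(x)=\bar\omega x-\omega y(x)$, equation (3) gives $|G_\omega(x)|^2=\sigma^2+O(\varepsilon)$. Also $|z-G_\omega(x)|\le C\kappa$. The other two conditions follow from $|x'-x|\le C\kappa$, Lemma 1 and the failure of (7).

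Gaussian concentration gives $\Pr[\sigma_0g\in\mathcal Z]\le2e^{-c\delta^2N}$. On $\mathcal Z$, the density of $\sigma_0g$ is at least $(\sigma_0\sqrt{2\pi e})^{-N}e^{-C\kappa N}$. Thus
$$\operatorname{vol}\mathcal Z\le2\big(\sigma_0\sqrt{2\pi e}\big)^Ne^{N(C\kappa-c\delta^2)} .$$

*Step 3: comparison of volumes.* For each fixed $z\in\mathcal Z$, Lemma 5 bounds the probability of (9) by
$$(\eta/\sigma_0)^Ne^{N(-D(\omega_0)+C\kappa)} .$$
The expected volume of the vectors in $\mathcal Z$ satisfying (9) is therefore at most
$$2\big(\eta\sqrt{2\pi e}\big)^Ne^{N(-D(\omega_0)+C\kappa-c\delta^2)} .$$
By Markov's inequality, this volume reaches (10) with probability at most $2e^{N(C\kappa-c\delta^2)}$. This is exponentially small by the choice of $\kappa$. A union bound over the finite net completes the proof. ∎

By Lemma 1, any $x$ solves the restart MDP with bonus $z=G_\omega(x)$, whatever $\omega$ is. The content of Theorem 1 is that, for the value of $\omega$ in (3), this bonus behaves like Gaussian white noise. It does so even though the policy and the bonus both depend on the same encoder.

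## 4. Performance Analysis and Existence of Solutions

We now derive equations for the parameters and formulas for the returns. We then show that, for homogeneous dynamics, solutions exist and all lie in $\Omega_M$.

### 4.1 Restart Probability, Noise Level and Returns

**Theorem 2 (Performance Theorem).** *Assume (A1)–(A4), and fix $M\ge1$ and $\delta>0$. There is $\varepsilon>0$ such that the following holds with high probability. Let $x\in\Omega_M$ be any $\varepsilon$-solution, let $(\omega,\sigma)$ be its parameters, and let $\pi$ be any greedy policy for $x$. Then, with $z=\sigma g$ and up to additive errors of at most $\delta$,*
$$\bar\omega\;\mathbb E_g\,\tfrac1n\operatorname{Tr}\big(I-\gamma\omega P^{\pi_{\omega,z}}\big)^{-1}=\bar\alpha, \tag{11}$$
$$\mathbb E_g\,|QW_{\omega,z}|^2=\sigma^2\Big(\frac{\alpha}{\omega^2}+\frac{\bar\alpha}{\bar\omega^2}\Big), \tag{12}$$
$$J_U(x)=\mathbb E_g\,\xi^\top W_{\omega,z},\qquad J_{\mathcal S}(\pi)=\mathbb E_g\,J_{\mathcal S}(\pi_{\omega,z}). \tag{13}$$

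*Proof.* Write $X=x_\omega(z)$ and $Y=y(X)$. The symbol $\approx$ denotes an error that can be made arbitrarily small by the choice of accuracy in Theorem 1.

Apply that theorem to constant multiples of $\|x\|$ and $\|y(x)\|$. Both $|X|$ and $|Y|$ have variance $O(1/N)$, so (3) gives
$$\bar\omega^2\,\mathbb E|X|^2\approx\bar\alpha\sigma^2,\qquad \omega^2\,\mathbb E|Y|^2\approx\alpha\sigma^2 . \tag{14}$$
We have $z=\bar\omega X-\omega Y$ and $\mathbb E|z|^2=\sigma^2$. Expanding squares yields
$$\mathbb E\langle X,Y\rangle/N\approx0,\qquad \bar\omega\,\mathbb E\langle X,z\rangle/N\approx\bar\alpha\sigma^2 . \tag{15}$$
Gaussian integration by parts and Lemma 1 turn the second relation into $\mathbb E\operatorname{tr}L_\omega^{\pi_{\omega,z}}\approx\bar\alpha$. This is (11), up to $O(1/n)$. Since $QW_{\omega,z}=X+Y$, relations (14) and (15) also give (12).

The function $\sqrt N J_U$ is $C$-Lipschitz. Theorem 1 and Lemma 1 therefore give the first formula in (13).

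For the second formula, note that any two policies satisfy
$$V^{\pi}-V^{\pi'}=(I-\gamma P^{\pi})^{-1}\big(R^{\pi}+\gamma P^{\pi}V^{\pi'}-V^{\pi'}\big).$$
Together with (A1) and (A2), this gives
$$|J_{\mathcal S}(\pi)-J_{\mathcal S}(\pi')|\le\frac Cn\sum_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 . \tag{16}$$

Take a small $\mu$ and the corresponding $\lambda$ from Lemma 6. Define a smoothed policy by $\tilde\pi_x(a|s)\propto(1-\operatorname{gap}_{s,a}/\lambda)_+$. It is greedy at every state that is not tied. By (16) and Lemma 6, smoothing changes the return by at most $C\mu$, both at $x$ and, with high probability, at $X$.

Inequality (16) and the bound $\max_\pi\|P^\pi\|\le C$ also show that $x\mapsto\sqrt N J_{\mathcal S}(\tilde\pi_x)$ is $(C/\lambda)$-Lipschitz. Applying Theorem 1 with accuracy $\lambda\mu$ finishes the proof. ∎

The normalized trace in (11) lies between 1 and $1/(1-\gamma\omega)$. Hence, in the limit,
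$$\alpha\le\omega\le\frac{\alpha}{1-\gamma\bar\alpha}.$$
When few states lie on short cycles, $\omega$ tends to $\alpha$. The abstract model then plans as if the discount factor were $\gamma\alpha$. At $\alpha=1/2$, its planning horizon $1/(1-\gamma\alpha)$ is less than two steps.

### 4.2 Existence for Homogeneous Dynamics

Call a family of transition vectors *symmetric* if it is preserved by a group of permutations that acts transitively on the states. Call the dynamics *homogeneous* if they agree with a symmetric family at all but $o(n)$ states. A large grid world whose walls touch $o(n)$ cells is an example. The rewards need not have any symmetry.

**Theorem 3 (Existence Theorem).** *Assume (A1)–(A4), homogeneous dynamics, and $|F(0)|\ge1/C_0$. There is a constant $M$ such that, with high probability, equation (2) has a solution and all its solutions lie in $\Omega_M$.*

The condition on $F(0)$ says that the best immediate reward has variance bounded away from zero across the states.

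*Proof.* Let $F^0$ be the map $F$ with zero rewards. We claim that, for some $\varepsilon>0$ and with high probability,
$$|x-t\Pi F^0(x)|>\varepsilon\qquad\text{whenever }|x|=1\text{ and }0\le t\le1 . \tag{17}$$

For small $t$ this follows from the Lipschitz bound. For the remaining $t$, the map $tF^0$ belongs to the zero-reward MDP with discount factor $t\gamma$. That MDP satisfies (A1)–(A4) uniformly in $t$. By Lemma 1, all its vectors with $|x|=1$ lie in one fixed set $\Omega_{M_0}$. After rounding $t$ to a finite net, it suffices to exclude approximate solutions for each net point.

Suppose there is one, and use the notation from the proof of Theorem 2 for this MDP. Put $\phi(z)=\bar\omega X-\bar\alpha z$. Relations (14) and (15) give
$$\mathbb E|\phi|^2\approx\alpha\bar\alpha\sigma^2 .$$
The derivative of $\phi$ is $L_\omega^{\pi_{\omega,z}}-\bar\alpha I$. The Gaussian variance inequality and Lemma 3 give
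$$\mathbb E|\phi|^2\le|\mathbb EX|^2+(1-c)\,\alpha\bar\alpha\sigma^2 .$$
Since $\sigma\ge c$, these relations are contradictory if $|\mathbb EX|=o(1)$.

To prove that $|\mathbb EX|=o(1)$, let $X'$ be the counterpart of $X$ for the symmetric dynamics. Its mean is invariant under a transitive group and lies in $H$, so it is zero. Each coordinate of $X'$ is a $C$-Lipschitz function of $z$, by the maximum-norm contraction of the restart MDP. Each coordinate therefore has bounded variance.

The two Bellman operators, evaluated at $X'$, differ in only $o(n)$ coordinates, each with bounded second moment. Hence
$$\mathbb E|G_\omega(X')-z|^2=o(1).$$
Lemma 1 now gives $\mathbb E|X-X'|^2=o(1)$. This proves (17).

The map $F^0$ is positively homogeneous, and $|F(x)-F^0(x)|\le C$. By (17), every solution of $x=t\Pi F(x)$ with $t\in[0,1]$ satisfies $|x|\le C/\varepsilon$. A continuous self-map of a finite-dimensional space with this a priori bound has a fixed point, by Schaefer's theorem. So (2) has a solution, and $|x|$ and $|y(x)|$ are bounded at every solution.

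It remains to prove the lower bounds. Put $x^*=x_1(0)$, the centered optimal value function of the ground MDP. Then
$$|F(0)|=|G_1(x^*)-G_1(0)|\le C|x^*| .$$
The vectors $F(0)$ and $x^*$ are deterministic. The Beta law used in Lemma 5 gives $|\Pi F(0)|\ge c$ and $|(I-\Pi)x^*|\ge c$ with high probability. For any solution $x$, we conclude that
$$c\le|\Pi F(0)|\le C|x|,\qquad c\le|(I-\Pi)x^*|\le|x^*-x|\le C|y(x)| .\qquad∎$$

For these MDPs, Theorems 1 and 2 describe every policy at which abstract policy iteration can stop.

## 5. A Worked Example

Take states $(i,\pm)$ with $i\in\mathbb Z_\ell$, so that $n=2\ell$. The reward at $(i,\pm)$ is $\pm1$. The two actions lead to $(i+1,+)$ and $(i+1,-)$. The optimal return is $\gamma/(1-\gamma)$.

The dynamics are symmetric and satisfy (A1)–(A3), so Theorem 3 applies under (A4). Here $\|A^\pi\|$ can equal $\gamma\sqrt2$. Thus $F$ is not a Euclidean contraction when $\gamma>1/\sqrt2$.

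There are no cycles shorter than $\ell$, so (11) gives $\omega\to\alpha$. For independent standard normal variables $g_+$ and $g_-$, put
$$K=\max\{\alpha+\sigma g_+,\ -\alpha+\sigma g_-\}.$$
In the limit, and up to an additive constant, the restart value at $(i,\pm)$ is
$$\pm1+\gamma\sum_{j\ge0}(\gamma\alpha)^jK_{i+1+j},$$
where the $K_i$ are independent copies of $K$. Equation (12) becomes
$$\sigma^2=\alpha\bar\alpha\Big(1+\frac{\gamma^2\operatorname{Var}K}{1-\gamma^2\alpha^2}\Big). \tag{18}$$

This equation has exactly one positive root. Let $\zeta$ be standard normal and put $m=\sqrt2\,\alpha/\sigma$. Then
$$\frac{\operatorname{Var}K}{\sigma^2}=\tfrac12+\tfrac12\operatorname{Var}|m+\zeta|\le1 .$$
The derivative of $\operatorname{Var}|m+\zeta|$ in $m$ is twice the covariance of the modulus and the sign of $m+\zeta$. This covariance is nonnegative, because the conditional mean of the sign given modulus $t$ is $\tanh(mt)$. After division by $\sigma^2$, the right side of (18) therefore decreases strictly from infinity to a limit below 1.

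Let $\Phi$ be the standard normal distribution function, and put $p=\Phi(-\sqrt2\,\alpha/\sigma)$. By (13), uniformly over all solutions,
$$J_{\mathcal S}(\pi)\to\frac{\gamma(1-2p)}{1-\gamma},\qquad J_U(x)\to\frac{\gamma\,\mathbb EK}{1-\gamma}$$
in probability. In particular, the selected policy takes the wrong action at a limiting fraction $p$ of the states.

For $\gamma=0.9$ and $\alpha=1/2$, solving (18) numerically gives the following values.

| Quantity | Limit |
|---|---|
| Noise variance $\sigma^2$ | 0.321 |
| Fraction $p$ of wrong actions | 0.106 |
| Optimal return | 9 |
| True return of the selected policy | 7.09 |
| Return predicted by the abstract model | 4.87 |

An encoder with just two rows, uniform on the $+$ states and on the $-$ states, recovers the optimal policy exactly. A random encoder with $n/2$ rows makes the wrong choice at about one state in ten.

## 6. Conclusion

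We have determined what a random, undersized encoding matrix does to a control problem. It introduces restarts, which shorten the planning horizon, and Gaussian bonuses, which the planner pursues as if they were rewards. The equivalence holds simultaneously for all bounded, nondegenerate approximate solutions of the abstract optimality equation, and it gives their predicted and true returns.

Several limitations remain. The proof uses rotation invariance, so it does not cover other random encoders or trained ones. We have not shown that (11) and (12) have a unique root in general, or that policy iteration converges. Existence is proved only for homogeneous dynamics, and we do not claim that (A4) is necessary. Finally, abstract transition matrices can have negative entries, so a global maximizer of the abstract return need not be greedy. Such maximizers require a separate analysis.
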